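\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bn}{\bm{n}}
\newcommand{\dom}{\Omega}
\newcommand{\bdry}{\partial\Omega}
\newcommand{\mt}{\tilde m}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\enorm}[1]{\vert\!\vert\!\vert #1\vert\!\vert\!\vert}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Dy}{\mathcal{D}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Bb}{B^{\bar s}_{\partial}}
\newcommand{\dv}{\nabla\!\cdot\!}

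\title[Sharp bounds for consistent CutPINNs]{Sharp Error Bounds for Consistent CutPINNs for Convection-Diffusion Equations on Curved Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an a priori $H^1$ bound for consistent-loss PINNs for stationary convection-diffusion equations on curved planar domains, with explicit dependence on the diffusion parameter $\eps$, the interior exponent $\gamma\in[1,2]$ and the collocation budgets. For the $L^\gamma$ loss with $\mt$ interior points, Singh obtained the prefactor $\eps^{-1}\gamma/(\gamma-1)$ and a rate no better than $\mt^{-1/(2\gamma)}$. For the same loss we obtain the full rate $\mt^{-s/2}$ for data of smoothness $s$, and a smaller prefactor $K_\gamma(\eps,\mt^{-1/2})$. When the convection field has no zero, this prefactor has four regimes and a transition at $\gamma=6/5$. We show that it is then best possible, and that the remainder in our bound equals the minimax error of all methods based on point values, up to constants independent of $\eps$. An $\eps$-uniform estimate in the energy norm follows. The bound also holds with high probability for random interior points, with no logarithmic loss once the layer is resolved by a logarithmic margin.
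\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Consider the Dirichlet problem
\begin{equation}\label{eq:pde}
\Lop u:=-\eps\Delta u+\bb\cdot\nabla u+cu=f\quad\text{in }\dom,\qquad u=g\quad\text{on }\bdry,
\end{equation}
on a curved domain $\dom\subset\R^2$, with $\eps$ small. A physics-informed neural network (PINN) \cite{raissi} approximates $u$ by minimising a loss built from the residuals at $\mt$ interior points and $m$ boundary points. The loss is called consistent if it controls the $H^1$ error up to a remainder that accounts for the finite amount of data.

Singh \cite{singhCD} proposed a loss $L^*_\gamma$ for \eqref{eq:pde} that combines a discrete $L^\gamma$ norm in the interior with a discrete $H^{1/2}$ norm on the boundary. His main result \cite[Theorem~4.5]{singhCD} states that, for $1<\gamma\le2$ and data of Besov smoothness $s=\bar s>2/\gamma$,
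\begin{equation}\label{eq:old}
\norm{u-v}_{H^1(\dom)}\le \frac{C}{\eps}\,\frac{\gamma}{\gamma-1}\Bigl[L^*_\gamma(v)^{1/2}+(1+\norm{v}_U)\bigl(\mt^{-\alpha_\gamma}+m^{1-\bar s}\bigr)\Bigr],
\end{equation}
where $\alpha_\gamma=\min\{\frac s2-\frac1\gamma+\frac12,\frac1{2\gamma}\}$ and $\norm{v}_U$ measures the smoothness of $\Lop v$ and of the trace of $v$. The ``cut-cell floor'' $1/(2\gamma)$ keeps the interior rate below $1/2$ however smooth the data are. The proof is for grid points, while the computations in \cite{singhCD} use random points, and an $\eps$-uniform estimate is left as an open problem.

This paper determines the correct form of \eqref{eq:old}. Removing the floor is the easier part. The main work is to find the prefactor, which depends on how the point spacing compares with the two layer widths $\eps$ and $\sqrt\eps$.

\subsection{Prior work and the remaining gap}\

\textbf{Consistent losses:}
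Bonito, DeVore, Petrova and Siegel \cite{bdps} introduced consistent PINNs for the Poisson equation on a cube and related them to optimal recovery. Singh \cite{singhE} treated the Poisson equation on curved domains, with a floor $1/4$ for grids, and then \eqref{eq:pde} in \cite{singhCD}. For random points both papers give a Monte Carlo estimate of order $\mt^{-1/2}$ for each fixed residual. Mishra and Khan \cite{mk} study the Oseen system.

\textbf{Sampling inequalities:}
Full-order bounds for a function in terms of scattered values on a Lipschitz domain go back to Narcowich, Ward and Wendland \cite{nww}, Wendland and Rieger \cite{wr}, and Novak and Triebel \cite{nt}. We remove the floor by their method of local polynomial reproduction. Krieg and Sonnleitner \cite{ks} showed that random points are optimal for $L^q$ approximation in $W^s_p$ if $q<p$, and lose a logarithm if $q\ge p$. We borrow their idea of cells adapted to the local size of the holes.

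\textbf{Stability for small diffusion:}
Energy estimates with a weight that decreases along the flow are classical \cite{jnp,rst}. D\"orfler \cite{dorfler} proved $\eps$-uniform a priori estimates in Lebesgue-type norms, and Franz and Kopteva \cite{fk} bounded the anisotropic Green's function. The exponent $6/5$ is dual to the exponent in the parabolic embedding $L^\infty_tL^2_y\cap L^2_tH^1_y\subset L^6$ \cite{lsu}, and it is familiar from the planar Oseen equation \cite{galdi}. Sharp $N$-widths for singularly perturbed problems are surveyed by Stynes and Kellogg \cite{sk}. These widths concern approximation by subspaces, not recovery from samples.

\textbf{The remaining gap.}
We know of no result that gives the best constant in front of a collocation loss for \eqref{eq:pde}, or the optimal recovery error, as a function of both $\eps$ and the budgets.

\subsection{Contributions}

\begin{enumerate}
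\item \textbf{A stronger a priori bound.} In \eqref{eq:old} we replace $\mt^{-\alpha_\gamma}$ by $\mt^{-s/2}$, and $\eps^{-1}\gamma/(\gamma-1)$ by the constant $K_\gamma$ of Definition~\ref{def:K} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The endpoint $\gamma=1$ is included. If $\bb$ has no zero and $h:=\mt^{-1/2}\le\eps$, the prefactors compare as follows, up to constants.
\[
\begin{array}{c|c|c}
\text{interior exponent}&\text{bound \eqref{eq:old}}&\text{this paper}\\ \hline
6/5\le\gamma\le2&\eps^{-1}&\eps^{-1/4-1/(2\gamma)}\\
1<\gamma<6/5\text{ fixed}&\eps^{-1}&\eps^{1-2/\gamma}\\
\gamma=1+1/\log\mt&\eps^{-1}\log\mt&\eps^{-1}\sqrt{1+\log(\eps/h)}
\end{array}
\]

\item \textbf{Optimality for all $\eps$ and all budgets.} For every admissible convection field without zeros, $K_\gamma$ cannot be reduced, and our remainder has the order of the minimax error over all point sets and all algorithms (Theorem~\ref{thm:opt}). In particular no $\eps$-uniform $H^1$ bound exists. In the energy norm one does (Corollary~\ref{cor:main}).

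\item \textbf{Random collocation.} With probability at least $1-1/\mt$, the bound holds for random points simultaneously for all trial functions, and hence for one trained on those points (Theorem~\ref{thm:random}). The remainder loses at most a power of $\log\mt$. It loses nothing if the Besov integrability exponent exceeds $1$ and $\eps^2\mt$ exceeds a power of $\log\mt$.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:form} fixes the setting, and Section~\ref{sec:loss} defines the losses and the constant $K_p$. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:opt} the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:form}

\subsection{The equation and the model classes}

Let $\dom\subset\R^2$ be bounded by a simple closed $C^2$ curve of length $L$, with arc-length parametrisation $\chi$ and outer normal $\bn$. We assume
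\[
0<\eps\le1,\qquad \bb\in C^1(\bar\dom;\R^2),\qquad c\in L^\infty(\dom),\qquad c-\tfrac12\dv\bb\ge\kappa_0>0 .
\]
We call the problem \emph{regular} if $\bb$ has no zero in $\bar\dom$, and \emph{degenerate} otherwise. Write $\norm{\cdot}_q$ for the norm of $L^q(\dom)$, $p'$ for the conjugate exponent of $p$, and
\[
a(e,\psi)=\int_\dom\eps\nabla e\cdot\nabla\psi+(\bb\cdot\nabla e+ce)\psi,\qquad \enorm{e}^2=\eps\norm{\nabla e}_2^2+\norm{e}_2^2 .
\]
Let $Tw$ be the weak solution of \eqref{eq:pde} with data $(f,g)=(w,0)$, and $H\eta$ the one with data $(0,\eta)$.

Let $1\le p\le2$, $s>2/p$ and $r=\lfloor s\rfloor+1$. We define $\norm{w}_{B^s_p}$ as the infimum of
\[
\norm{W}_{L^p(\R^2)}+\sup_{t>0}t^{-s}\omega_r(W,t)_p
\]
over all extensions $W$ of $w$, where $\omega_r$ is the modulus of smoothness. This is a norm on $B^s_\infty(L^p(\dom))$ \cite{ds}, which contains the space $B^s_p(L^p(\dom))$ used in \cite{singhCD}. Its elements are continuous on $\bar\dom$.

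For a function $\eta$ on $\bdry$, let $\hat\eta_k$ be the Fourier coefficients of $\eta\circ\chi$. Put $\norm{\eta}_0=\norm{\eta}_{L^2(\bdry)}$ and $|\eta|_{1/2}^2=\sum_k|k||\hat\eta_k|^2$, so that $\norm{\eta}_0+|\eta|_{1/2}$ is a norm on $H^{1/2}(\bdry)$. For $\bar s>1$ and $\tau=\bar s-\frac12$, put
\[
\norm{\eta}_{\Bb}=\norm{\eta}_0+\sup_{N\ge1}N^\tau\Bigl(\sum_{|k|\ge N}|\hat\eta_k|^2\Bigr)^{1/2}.
\]
For a smooth boundary, $\Bb$ is the trace space of $B^{\bar s}_\infty(L^2(\dom))$ used in \cite{singhE,singhCD}. For a $C^2$ boundary we take this arc-length definition, which is the regularity used by the interpolation argument of \cite[\S4.1]{singhE}.

Constants in $\lesssim$ and $\asymp$, and the threshold $\mt_0$, may depend on $\dom,\bb,c,s,\bar s$, on a positive lower bound for $s-2/p$, and on the constant $C_X$ below. Unless stated otherwise they do not depend on $\eps,\gamma,p,\mt,m$ or on the functions involved.

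\subsection{Collocation data}

Let $X=\{x_1,\dots,x_{\mt}\}\subset\dom$. We call $X$ \emph{covering} if every open disc of radius $C_X\mt^{-1/2}$ centred in $\dom$ contains a point of $X$. The cut grids of \cite{singhCD} are covering for large $\mt$, because $\dom$ satisfies a cone condition. Except in Section~\ref{sec:opt}, the boundary points $Z=\{z_1,\dots,z_m\}$ are $z_j=\chi(jL/m)$. No relation between $m$ and $\mt$ is required.

The proofs use a hierarchy of cells, which plays no part in the method. The Riemann map of the disc onto $\dom$ extends to a $C^1$ diffeomorphism of the closures \cite[Theorem~3.5]{pomm}. Hence there is a bi-Lipschitz map of $[0,1]^2$ onto $\bar\dom$. The images of the half-open dyadic squares of side $2^{-j}$ form a partition $\Dy_j$ of $\dom$ into \emph{cells of level} $j$. The partitions are nested. Each $Q\in\Dy_j$ lies between two concentric discs with radii $\asymp2^{-j}$, also when it touches $\bdry$. We write $\langle z\rangle_Q$ for the mean of $z$ over $Q$, and $A_jz$ for the function equal to $\langle z\rangle_Q$ on each $Q\in\Dy_j$.

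\subsection{Discrete norms}
As in \cite{bdps,singhCD}, set
\[
\norm{w}^*_\gamma=\Bigl(\frac1{\mt}\sum_{i}|w(x_i)|^\gamma\Bigr)^{1/\gamma},\quad
\norm{\eta}_0^{*2}=\frac Lm\sum_j\eta(z_j)^2,\quad
|\eta|_{1/2}^{*2}=\frac1{m^2}\sum_{i\ne j}\frac{(\eta(z_i)-\eta(z_j))^2}{|z_i-z_j|^2}.
\]

\section{The Consistent Loss and Its Weights}\label{sec:loss}

\begin{definition}[Stability constant]\label{def:K}
Let $1\le p\le2$ and $0<h\le1$. In the regular case put $\rho=\eps$ and
\begin{equation}\label{eq:K}
K_p(\eps,h)=\begin{cases}
\eps^{-1/2}h^{1/2-1/p},& h\ge\sqrt\eps,\\
\eps^{-1/4-1/(2p)},& h\le\sqrt\eps,\ p\ge6/5,\\
\eps^{1/p-3/2}h^{5/2-3/p},&\eps\le h\le\sqrt\eps,\ p<6/5,\\
\eps^{1-2/p}\min\{p',1+\log(\eps/h)\}^{1/2},& h\le\eps,\ p<6/5.
\end{cases}
\end{equation}
In the degenerate case put $\rho=\sqrt\eps$ and
\[
K_p(\eps,h)=\eps^{-1/2}\max\{h,\rho\}^{1-2/p}\min\{p',1+\log_+(\rho/h)\}^{1/2}.
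\]
\end{definition}

In both cases $K_p$ is continuous in $h$, and inspection of the formulas gives
\begin{gather}
K_p(\eps,h)\text{ is nonincreasing and }hK_p(\eps,h)\text{ is nondecreasing in }h,\label{eq:Kmono}\\
\eps^{-1/2}\le K_p(\eps,h)\le\eps^{-1/p}\sqrt{p'},\qquad K_p(\eps,\rho)\ge\eps^{-1}\rho^{2/p'}.\label{eq:Kbounds}
\end{gather}

\begin{definition}[Losses]
For a trial function $v$ let $w=f-\Lop v$ and $\eta=g-v|_{\bdry}$. For $1\le\gamma\le2$ define
\begin{align*}
L^*_\gamma(v)&=\norm{w}_\gamma^{*2}+|\eta|_{1/2}^{*2}+\norm{\eta}_0^{*2},\\
L^*_{\gamma,\eps}(v)&=K_\gamma(\eps,\mt^{-1/2})^2\norm{w}_\gamma^{*2}+|\eta|_{1/2}^{*2}+\eps^{-1}\norm{\eta}_0^{*2}.
\end{align*}
\end{definition}

The first loss is that of \cite{singhCD}. The second only reweights its three terms. By \eqref{eq:Kbounds}, $L^*_{\gamma,\eps}\le K_\gamma(\eps,\mt^{-1/2})^2L^*_\gamma$, so a bound in terms of $L^*_{\gamma,\eps}$ is also a bound in terms of $L^*_\gamma$.

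\section{Error Analysis}\label{sec:analysis}

The usual argument bounds the interior residual $w$ in $H^{-1}$, which discards the effect of convection. We work directly with $D=\int_\dom|w|\,|Tw|$, which dominates $\enorm{Tw}^2$. Section~\ref{sec:stab} bounds the cell averages of $|Tw|$ by $D^{1/2}$, and Section~\ref{sec:bdry} handles the boundary data. Section~\ref{sec:int} bounds $D$ by the same cell averages and the samples of $w$. Section~\ref{sec:main} combines these estimates.

\subsection{Continuous stability}\label{sec:stab}

\begin{lemma}\label{lem:flux}
Let $w\in L^2(\dom)$, $e=Tw$ and $D=\int_\dom|we|$. Then $\enorm{e}^2\lesssim D$. In the regular case, moreover,
\begin{equation}\label{eq:flux}
\norm{e}_6^6\lesssim D^2\norm{e}_{H^1}^2,\qquad \norm{e}_{L^2(Q)}^2\lesssim2^{-j}D\quad(Q\in\Dy_j,\ j\ge0).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\eps\norm{\nabla e}_2^2+\kappa_0\norm{e}_2^2\le a(e,e)\le D$.

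In the regular case, choose finitely many smooth functions $0\le\zeta_k\le1$ with $\sum_k\zeta_k=1$ on $\bar\dom$, and unit vectors $\nu_k$ with $\bb\cdot\nu_k\ge\beta>0$ on $\bar\dom\cap\operatorname{supp}\zeta_k$. Extend $e$ by zero. Fix $k$, write $\zeta=\zeta_k$, and use Cartesian coordinates $(t,y)$ with $t=x\cdot\nu_k$.

Given $t_1\in\R$, let $\phi(t)$ equal $1$ for $t\le t_1$, equal $0$ for $t\ge t_1+\eps$, and be affine in between. Put $\Sigma=\{t_1<t<t_1+\eps\}$ and $Y^2=\eps^{-1}\int_\Sigma\zeta^2e^2$. We test the equation with $\psi=\zeta^2\phi e\in H^1_0(\dom)$. The convective term satisfies
\[
\int_\dom(\bb\cdot\nabla e)\psi=-\frac12\int_\dom e^2\,\dv(\zeta^2\phi\bb)\ge\frac\beta2Y^2-C\norm{e}_2^2 .
\]
For the diffusive term we drop $\eps\int\zeta^2\phi|\nabla e|^2\ge0$ and obtain
\[
\eps\int_\dom\nabla e\cdot\nabla\psi\ge-C\eps\norm{e}_2\norm{\nabla e}_2-Y\sqrt\eps\norm{\nabla e}_2 .
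\]
The reaction term and $\int w\psi$ are $O(D)$. Thus $Y^2\lesssim D+YD^{1/2}$, so $Y^2\lesssim D$. The trace inequality on the strip $\Sigma$ now gives, for $e_k=\zeta_ke$,
\begin{equation}\label{eq:line}
\norm{e_k(t_1,\cdot)}_{L^2(\R)}^2\le2Y^2+2\eps\norm{\nabla e_k}_2^2\lesssim D\qquad\text{for every }t_1 .
\end{equation}

Integrating \eqref{eq:line} over an interval of length $C2^{-j}$ and summing over $k$ proves the second estimate in \eqref{eq:flux}. For the first, the inequality $\norm{\varphi}_{L^\infty(\R)}^2\le\norm{\varphi}_{L^2}\norm{\varphi'}_{L^2}$ yields
\[
\norm{e_k}_6^6\le\int_\R\norm{e_k(t,\cdot)}_{L^2}^4\norm{\partial_ye_k(t,\cdot)}_{L^2}^2\,dt\lesssim D^2\norm{e}_{H^1}^2 .\qedhere
\]
\end{proof}

On the unit square, $\norm{z-\langle z\rangle}_{L^q}\le C\sqrt q\,\norm{\nabla z}_{L^2}$ for $2\le q<\infty$; this is Trudinger's inequality \cite[Lemmas~7.12 and~7.16]{gt}. A change of variables gives
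\begin{equation}\label{eq:trud}
\norm{z-\langle z\rangle_Q}_{L^q(Q)}\lesssim\sqrt q\,2^{-2i/q}\norm{\nabla z}_{L^2(Q)},\qquad Q\in\Dy_i .
\end{equation}

\begin{proposition}[\textbf{Stability of cell averages}]\label{prop:avg}
With $e$ and $D$ as in Lemma~\ref{lem:flux}, for all $j\ge0$ and $1\le p\le2$,
\[
\norm{A_j|e|}_{p'}\lesssim\sqrt\eps\,K_p(\eps,2^{-j})\,D^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $q=p'\in[2,\infty]$ and $h=2^{-j}$, and normalise $D=1$. Then $\norm{A_j|e|}_2\lesssim1$ and $\norm{\nabla e}_2\lesssim\eps^{-1/2}$.

\smallskip\noindent\textbf{Interpolation.} In the regular case \eqref{eq:flux} gives $\norm{A_j|e|}_6\lesssim\eps^{-1/6}$ and $\norm{A_j|e|}_\infty\lesssim h^{-1/2}$. H\"older's inequality between the exponents $(2,\infty)$, $(2,6)$ and $(6,\infty)$ bounds $\norm{A_j|e|}_q$ by constant multiples of
\[
h^{1/q-1/2},\qquad \eps^{1/(2q)-1/4}\quad(q\le6),\qquad \eps^{-1/q}h^{3/q-1/2}\quad(q>6),
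\]
respectively. These are the first three lines of \eqref{eq:K}, multiplied by $\sqrt\eps$. In the degenerate case we use $\norm{A_j|e|}_\infty\lesssim h^{-1}$ and get $\norm{A_j|e|}_q\lesssim h^{2/q-1}$, which is the claim for $h\ge\rho$.

\smallskip\noindent\textbf{Scales below $\rho$.} In all remaining cases, $h<\rho$ and
\[
K_p(\eps,h)=\eps^{-1}\rho^{2/q}\min\{q,1+\log(\rho/h)\}^{1/2}.
\]
Choose $i$ with $\rho\le2^{-i}<2\rho$ and put $z=|e|-A_i|e|$, so that $A_j|e|=A_i|e|+A_jz$. The first summand is bounded by the previous step and \eqref{eq:Kmono}.

Summing \eqref{eq:trud} over $\Dy_i$, with $\ell^2\subset\ell^{q_1}$, gives $\norm{z}_{q_1}\lesssim\sqrt{q_1}\,2^{-2i/q_1}\eps^{-1/2}$ for $2\le q_1<\infty$. Take $q_1=\min\{q,2+j-i\}$. Since $A_jz$ is constant on cells of area $\asymp4^{-j}$,
\[
\norm{A_jz}_q\lesssim2^{2j(1/q_1-1/q)}\norm{z}_{q_1}\lesssim2^{2(j-i)(1/q_1-1/q)}\sqrt{q_1}\,2^{-2i/q}\eps^{-1/2}.
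\]
The first factor on the right is at most $4$, and $2+j-i\lesssim1+\log(\rho/h)$.
\end{proof}

\begin{lemma}\label{lem:lift}
Put $N_\eps(\eta)=|\eta|_{1/2}+\eps^{-1/2}\norm{\eta}_0$. Every $\eta\in H^{1/2}(\bdry)$ has an extension $\eta^\sharp\in H^1(\dom)$ with
\begin{equation}\label{eq:lift}
\norm{\nabla\eta^\sharp}_2+\eps^{-1}\norm{\eta^\sharp}_2\lesssim N_\eps(\eta).
\end{equation}
Moreover, $\enorm{H\eta}\lesssim\sqrt\eps\,N_\eps(\eta)$.
\end{lemma}

\begin{proof}
For small $d\ge0$, the map $(y,d)\mapsto\chi(y)-d\,\bn(\chi(y))$ defines $C^1$ coordinates near $\bdry$. With a fixed cut-off $\zeta$ satisfying $\zeta(0)=1$, set
\[
\eta^\sharp(y,d)=\zeta(d)\sum_k\hat\eta_k\exp\bigl(2\pi\mathrm{i}ky/L-(|k|+\eps^{-1})d\bigr).
\]
Parseval's identity gives $\norm{\eta^\sharp}_2^2\lesssim\eps\sum|\hat\eta_k|^2$ and $\norm{\nabla\eta^\sharp}_2^2\lesssim\sum(|k|+\eps^{-1})|\hat\eta_k|^2$. This proves \eqref{eq:lift}.

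Let $\psi=H\eta-\eta^\sharp\in H^1_0(\dom)$. Integrating the convective term by parts,
\[
\enorm{\psi}^2\lesssim a(\psi,\psi)=-a(\eta^\sharp,\psi)\lesssim\bigl(\eps\norm{\nabla\eta^\sharp}_2+\norm{\eta^\sharp}_2\bigr)\norm{\psi}_{H^1}\lesssim\sqrt\eps\,N_\eps(\eta)\enorm{\psi}.
\]
Finally, $\enorm{\eta^\sharp}\lesssim\sqrt\eps\,N_\eps(\eta)$ by \eqref{eq:lift}.
\end{proof}

\subsection{Discrete boundary comparison}\label{sec:bdry}

The next lemma is a version of \cite[Theorem~3]{singhE} in which the two parts of the trace norm carry different weights. We include a short Fourier proof.

\begin{lemma}\label{lem:bdry}
For $\eta\in\Bb$,
\[
N_\eps(\eta)\lesssim|\eta|^*_{1/2}+\eps^{-1/2}\norm{\eta}_0^*+(m+\eps^{-1})^{1/2}m^{-\tau}\norm{\eta}_{\Bb}.
\]
\end{lemma}

\begin{proof}
Let $\norm{\eta}_{\Bb}=1$ and $I=\{k\in\mathbb Z:-m/2<k\le m/2\}$. The discrete Fourier coefficients of the samples are $\tilde\eta_k=\sum_{l\in\mathbb Z}\hat\eta_{k+lm}$ for $k\in I$. The block $2^{j-1}m\le|k+lm|<2^jm$ contains $O(2^j)$ terms of this sum. Since $\tau>1/2$, the Cauchy--Schwarz inequality gives
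\[
\norm{\tilde\eta-\hat\eta}_{\ell^2(I)}\lesssim\sum_{j\ge0}2^{j/2}(2^jm)^{-\tau}\lesssim m^{-\tau}.
\]
Also $\sum_{k\notin I}(|k|+\eps^{-1})|\hat\eta_k|^2\lesssim(m+\eps^{-1})m^{-2\tau}$. Hence
\[
N_\eps(\eta)^2\lesssim\sum_{k\in I}(|k|+\eps^{-1})|\tilde\eta_k|^2+(m+\eps^{-1})m^{-2\tau}.
\]
The discrete Parseval identity gives $\norm{\eta}_0^{*2}=L\sum_{I}|\tilde\eta_k|^2$. Since $|z_{i+l}-z_i|\le Ll/m$, it also gives
\[
|\eta|_{1/2}^{*2}\ge\frac m{L^2}\sum_{k\in I}|\tilde\eta_k|^2\sum_{1\le l\le m/2}\frac{4\sin^2(\pi kl/m)}{l^2}\ge\frac4{L^2}\sum_{k\in I}|k||\tilde\eta_k|^2 .
\]
In the last step we kept, for $k\ne0$, the terms with $l\le m/(2|k|)$. There are at least $m/(4|k|)$ of them, and each is at least $16k^2/m^2$.
\end{proof}

\subsection{Discrete interior comparison}\label{sec:int}

Let $P$ be a polynomial of degree less than $r$, and let $Q\in\Dy_j$. By scaling and the equivalence of norms in finite dimension, $|\nabla P|\lesssim2^j\norm{P}_{L^\infty(Q)}$ on the outer disc of $Q$. We may therefore fix $n=n(\dom,r)$ such that every such $P$ oscillates by at most $\frac12\norm{P}_{L^\infty(Q)}$ on each subcell of level $j+n$.

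Given $\mu>0$, call a cell of level $j$ \emph{filled} if it contains at least $\mu\mt4^{-j}$ points of $X$. Call a cell of level $j$ \emph{good} if all its subcells of level $j+n$ are filled.

\begin{proposition}[\textbf{Interior comparison}]\label{prop:int}
Let $\Pa$ be a partition of $\dom$ into good cells of level at most $J$, and let $U_j$ be the union of its cells of level $j$. For $1\le\gamma\le2$, $w\in B^s_p$ and $0\le z\in L^1(\dom)$,
\begin{equation}\label{eq:int}
\int_\dom|w|z\lesssim\norm{w}^*_\gamma\norm{A_Jz}_{\gamma'}+\norm{w}_{B^s_p}\sum_{j\le J}2^{-js}\norm{A_jz}_{L^{p'}(U_j)},
\end{equation}
with a constant that also depends on $\mu$.
\end{proposition}

\begin{proof}
\textbf{Local approximation.} Let $E_Q$ be the distance in $L^\infty(Q)$ from $w$ to the polynomials of degree less than $r$. We claim that
\begin{equation}\label{eq:osc}
\Bigl(\sum_{Q\in\Dy_j}|Q|E_Q^p\Bigr)^{1/p}\lesssim2^{-js}\norm{w}_{B^s_p}.
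\end{equation}
Let $W$ be an extension of $w$ with nearly minimal norm. For a square $I$, let $P_I$ be a best polynomial approximation to $W$ in $L^p(I)$, with error $d_I$. Whitney's theorem, in its form with the averaged modulus of smoothness \cite{dp}, gives $(\sum_Id_I^p)^{1/p}\lesssim\omega_r(W,t)_p$ for any family of squares of side $t$ with bounded overlap.

Enclose the cells $Q\in\Dy_j$ in squares $I_Q$ of common side $t\asymp2^{-j}$. These have bounded overlap. If $I'$ is a dyadic child of $I$, then $\norm{P_{I'}-P_I}_{L^\infty(I')}\lesssim|I|^{-1/p}d_I$. Telescoping gives
\[
E_Q\lesssim\sum_{k\ge0}(2^{-k}t)^{-2/p}\Bigl(\sum_{I}d_I^p\Bigr)^{1/p},
\]
where $I$ runs over the dyadic subsquares of $I_Q$ of generation $k$. By Minkowski's inequality, the left side of \eqref{eq:osc} is at most $Ct^{2/p}\sum_k(2^{-k}t)^{s-2/p}\norm{w}_{B^s_p}$. The series converges because $s>2/p$, and \eqref{eq:osc} follows.

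\smallskip\noindent\textbf{One good cell.} Let $Q\in\Pa$ have level $j$, and put
\[
a_Q=\Bigl(\frac1{\mt|Q|}\sum_{x_i\in Q}|w(x_i)|^\gamma\Bigr)^{1/\gamma}.
\]
In each subcell of level $j+n$, select a point of $X$ at which $|w|$ is smallest. The subcell contains $\gtrsim\mt|Q|$ points, so $|w|\lesssim a_Q$ at the selected point. Let $P$ attain $E_Q$. By the choice of $n$, $\norm{P}_{L^\infty(Q)}$ is at most twice the maximum of $|P|$ over the selected points. Thus $\norm{w}_{L^\infty(Q)}\lesssim a_Q+E_Q$.

\smallskip\noindent\textbf{Assembly.} We have $\int|w|z\lesssim\sum_{Q\in\Pa}|Q|(a_Q+E_Q)\langle z\rangle_Q$. For the terms with $a_Q$, use H\"older's inequality and the identity $\sum_\Pa|Q|a_Q^\gamma=\norm{w}_\gamma^{*\gamma}$. The function equal to $\langle z\rangle_Q$ on each $Q\in\Pa$ is obtained by averaging $A_Jz$, so its $L^{\gamma'}$ norm is at most $\norm{A_Jz}_{\gamma'}$. For the terms with $E_Q$, use H\"older's inequality and \eqref{eq:osc} on each level separately.
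\end{proof}

\subsection{Main a priori bound}\label{sec:main}

\begin{theorem}[\textbf{A priori bound}]\label{thm:main}
Let $0<\eps\le1$, $1\le\gamma,p\le2$, $s>2/p$ and $\bar s>1$. Let $X$ be covering, with $\mt\ge\mt_0$, and put $h=\mt^{-1/2}$. If $v\in H^1(\dom)$ satisfies $f-\Lop v\in B^s_p$ and $g-v\in\Bb$, then
\begin{equation}\label{eq:main}
\begin{aligned}
\norm{u-v}_{H^1}\le\eps^{-1/2}\enorm{u-v}\lesssim L^*_{\gamma,\eps}(v)^{1/2}
&+K_p(\eps,h)\,\mt^{-s/2}\norm{f-\Lop v}_{B^s_p}\\
&+(m+\eps^{-1})^{1/2}m^{1/2-\bar s}\norm{g-v}_{\Bb}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Write $u-v=Tw+H\eta$ with $w=f-\Lop v$ and $\eta=g-v|_{\bdry}$.

\smallskip\noindent\textbf{Step 1: Choice of cells.} Let $J$ be the largest level for which every cell of level $J+n$ contains a disc of radius $C_Xh$. For $\mt\ge\mt_0$ we have $J\ge0$ and $2^{-J}\asymp h$. Each cell of level $J+n$ contains a point of $X$, and $\mt4^{-J-n}\lesssim1$. So all cells of $\Dy_J$ are good for some $\mu\asymp1$.

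\smallskip\noindent\textbf{Step 2: Interior residual.} Let $e=Tw$ and $D=\int|we|$. Apply Proposition~\ref{prop:int} with $\Pa=\Dy_J$ and $z=|e|$, and then Proposition~\ref{prop:avg} with the exponents $\gamma$ and $p$. Using \eqref{eq:Kmono}, we obtain
\[
D\lesssim\sqrt\eps\,\Bigl(K_\gamma(\eps,h)\norm{w}^*_\gamma+K_p(\eps,h)h^s\norm{w}_{B^s_p}\Bigr)D^{1/2}.
\]
Since $\enorm{e}\lesssim D^{1/2}$, the expression in brackets bounds $\eps^{-1/2}\enorm{e}$ up to a constant.

\smallskip\noindent\textbf{Step 3: Boundary residual.} Lemmas~\ref{lem:lift} and~\ref{lem:bdry} bound $\eps^{-1/2}\enorm{H\eta}$ by the boundary terms of $L^*_{\gamma,\eps}(v)^{1/2}$ and the last term of \eqref{eq:main}. Adding the two estimates proves the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
In Theorem~\ref{thm:main} let $p=\gamma$ and $\norm{f}_{B^s_\gamma},\norm{g}_{\Bb}\le1$. Put $\norm{v}_U=\max\{\norm{\Lop v}_{B^s_\gamma},\norm{v}_{\Bb}\}$. Then
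\begin{equation}\label{eq:new}
\norm{u-v}_{H^1}\le\eps^{-1/2}\enorm{u-v}\lesssim K_\gamma(\eps,h)\Bigl[L^*_\gamma(v)^{1/2}+(1+\norm{v}_U)\bigl(\mt^{-s/2}+m^{1-\bar s}\bigr)\Bigr].
\end{equation}
In the regular case the following estimate holds uniformly in $\eps\in(0,1]$:
\[
\enorm{u-v}\lesssim\mt^{\frac1{2\gamma}-\frac14}\Bigl[L^*_\gamma(v)^{1/2}+(1+\norm{v}_U)\mt^{-s/2}\Bigr]+(1+\norm{v}_U)\,m^{1-\bar s}.
\]
\end{corollary}

\begin{proof}
Use $L^*_{\gamma,\eps}\le K_\gamma^2L^*_\gamma$, $m+\eps^{-1}\le2m/\eps$ and \eqref{eq:Kbounds}. For the second estimate, multiply \eqref{eq:main} by $\sqrt\eps$ and note that each line of \eqref{eq:K} satisfies $\sqrt\eps\,K_\gamma(\eps,h)\lesssim h^{1/2-1/\gamma}$.
\end{proof}

\begin{remark}[Comparison with \eqref{eq:old}]
We have $s/2>\alpha_\gamma$ and $K_\gamma\le\eps^{-1/\gamma}\sqrt{\gamma/(\gamma-1)}$. So \eqref{eq:new} improves both the rate and the prefactor, for every admissible $\bb$. For $\gamma=1+1/\log\mt$ we have $h^{1/\gamma'}\asymp1$. In the regular case this gives $K_\gamma\asymp(\eps h)^{-1/2}$ for $h\ge\eps$, and $K_\gamma\asymp\eps^{-1}\sqrt{1+\log(\eps/h)}$ for $h\le\eps$.

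The floor $1/(2\gamma)$ is described as sharp in \cite{singhCD}, on the basis of a bump that avoids the nodes and has $L^\gamma$ norm $\asymp h^{1/\gamma}$. However, \eqref{eq:int} with $\Pa=\Dy_J$ gives $\norm{w}_\gamma\lesssim\norm{w}^*_\gamma+h^s\norm{w}_{B^s_\gamma}$ by duality. Such a bump therefore has Besov norm $\gtrsim h^{1/\gamma-s}$, and it leaves the unit ball as $h\to0$.
\end{remark}

\begin{remark}[The exponent $6/5$]
Consider the regular case with $h\le\eps$. Suppose that the residual has modulus $1$ at a fraction $\eps$ of the points, as in an outflow layer, and vanishes at the others. Then $K_\gamma\norm{w}_\gamma^*=\eps^{1/\gamma}K_\gamma$. This is smallest at $\gamma=6/5$, where it equals $\eps^{1/6}$. It is $\gtrsim1$ both for $\gamma=2$ and for $\gamma=1+1/\log\mt$.
\end{remark}

Random points typically leave holes of radius $h\sqrt{\log\mt}$, so they are not covering. The next theorem uses the fact that such holes are rare and that $Tw$ cannot concentrate on them.

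\begin{theorem}[\textbf{Random interior points}]\label{thm:random}
Let $x_1,\dots,x_{\mt}$ be independent and uniformly distributed in $\dom$, with $\mt\ge\mt_0$. With probability at least $1-1/\mt$, the following statements hold simultaneously for all $\eps,\gamma,p,u,v$ as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:main} holds with $\mt^{-s/2}$ replaced by $(\log\mt/\mt)^{s/2}$.
\item[(b)] If $p>1$ and $\rho^2\mt\ge(\log\mt)^{1+sp'}$, then \eqref{eq:main} holds unchanged, with a constant that also depends on $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only Steps 1 and 2 of the previous proof need to be replaced.

\smallskip\noindent\textbf{Step 1: The event.} Choose $\mu>0$ with $|Q|/|\dom|\ge2\mu4^{-j}$ for all $Q\in\Dy_j$ and all $j$. Put $\lambda_j=\mu\mt4^{-j}$. If $k$ given cells of level $j$ are all unfilled, their union contains fewer than $k\lambda_j$ points, while the expected number is at least $2k\lambda_j$. By Chernoff's bound this has probability at most $\exp(-k\lambda_j/4)$.

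Let $J$ be the largest level with $4^J\le\mt$. Let $j_0$ be the largest level with $\lambda_{j_0+n}\ge12\log\mt$. Then $2^{-j_0}\asymp h\sqrt{\log\mt}$, and $0\le j_0\le J$ for large $\mt$. The case $k=1$ shows that all cells of level $j_0$ are good, except with probability $O(\mt^{-2})$.

Next let $i\le j\le J+n$ and $S\in\Dy_i$. Then $S$ has $M=4^{j-i}$ subcells of level $j$. Let $k$ be the least integer with
\[
k\ge M\exp(1-\lambda_j/8)+24\lambda_j^{-1}\log\mt .
\]
The probability that at least $k$ of these subcells are unfilled is at most
\[
\binom Mk\exp(-k\lambda_j/4)\le\exp\bigl(k+k\log(M/k)-k\lambda_j/4\bigr)\le\exp(-k\lambda_j/8)\le\mt^{-3}.
\]
There are $O(\mt)$ pairs $(S,j)$, and $M\lambda_j=\lambda_i$. Hence, with probability at least $1-1/\mt$, all cells of level $j_0$ are good and, for all these pairs, the proportion of unfilled subcells is at most
\begin{equation}\label{eq:prop}
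\exp(1-\lambda_j/8)+24\lambda_i^{-1}\log\mt .
\end{equation}
We work on this event. Taking $\Pa=\Dy_{j_0}$ in the proof of Theorem~\ref{thm:main} and using \eqref{eq:Kmono} gives (a).

\smallskip\noindent\textbf{Step 2: An adapted partition.} Start from $\Dy_{j_0}$. Replace a cell by its four children whenever its level is below $J$ and all four are good, and repeat until no such cell remains. The result is a partition $\Pa$ into good cells. Each of its cells of level $j<J$ contains an unfilled cell of level $j+n+1$.

Put $q=p'<\infty$ and choose $i$ with $\rho\le2^{-i}<2\rho$. The hypothesis in (b) gives $\rho^2\mt\ge(\log\mt)^3$, and hence $i\le j_0$ for large $\mt$. By \eqref{eq:prop}, for $S\in\Dy_i$ and $j_0\le j<J$,
\[
|U_j\cap S|\lesssim\theta_j|S|,\qquad\theta_j=\exp(-c_04^{J-j})+\frac{\log\mt}{\rho^2\mt},
\]
where $c_0>0$ depends only on $\mu$ and $n$.

\smallskip\noindent\textbf{Step 3: The coarse cells.} Let $e=Tw$ and $D=\int|we|$. By H\"older's inequality and \eqref{eq:trud} with exponent $2q$,
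\[
\norm{e}_{L^q(U_j\cap S)}\le|U_j\cap S|^{1/(2q)}\norm{e}_{L^{2q}(S)}\lesssim\theta_j^{1/(2q)}|S|^{1/q}\bigl(\langle|e|\rangle_S+\norm{\nabla e}_{L^2(S)}\bigr).
\]
Sum the $q$-th powers over $S\in\Dy_i$. Then use Proposition~\ref{prop:avg}, \eqref{eq:Kmono} and \eqref{eq:Kbounds}, with $h\le\rho$, to get
\[
\norm{A_j|e|}_{L^q(U_j)}\le\norm{e}_{L^q(U_j)}\lesssim\theta_j^{1/(2q)}\bigl(\norm{A_i|e|}_q+\rho^{2/q}\norm{\nabla e}_2\bigr)\lesssim\theta_j^{1/(2q)}\sqrt\eps\,K_p(\eps,h)D^{1/2}.
\]
By the hypothesis in (b),
\[
\sum_{j=j_0}^{J-1}2^{-js}\theta_j^{1/(2q)}\lesssim h^s\sum_{l\ge1}2^{ls}\exp\Bigl(-\frac{c_04^l}{2q}\Bigr)+h^s(\log\mt)^{s/2}\Bigl(\frac{\log\mt}{\rho^2\mt}\Bigr)^{1/(2q)}\lesssim h^s .
\]
The two terms of \eqref{eq:int} that involve $A_J|e|$ are bounded by Proposition~\ref{prop:avg}. We thus recover the inequality for $D$ in Step 2 of the proof of Theorem~\ref{thm:main}, which proves (b).
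\end{proof}

\section{Optimality of the Bound}\label{sec:opt}

Throughout this section the problem is regular. Define the minimax error
\[
R^*(\eps,\mt,m)=\inf_{X,Z,\mathcal A}\ \sup_{\norm{f}_{B^s_p}\le1,\ \norm{g}_{\Bb}\le1}\norm{u-\mathcal A(f|_X,g|_Z)}_{H^1}.
\]
The infimum is over all sets $X\subset\dom$ and $Z\subset\bdry$ with $\mt$ and $m$ points, and all maps $\mathcal A$ into $H^1(\dom)$. All three may depend on $\eps$.

\begin{theorem}[\textbf{Optimality}]\label{thm:opt}
Let $0<\eps\le1$, $1\le p\le2$, $s>2/p$, $\bar s>1$ and $h=\mt^{-1/2}$.
\begin{enumerate}
\item[(a)] For $\mt\ge\mt_0$ and $m\ge1$,
\[
R^*(\eps,\mt,m)\asymp K_p(\eps,h)\,\mt^{-s/2}+(m+\eps^{-1})^{1/2}m^{1/2-\bar s}.
\]
\item[(b)] For every $C_1$ there are $c_1>0$ and $\mt_1$, independent of $\eps$, with the following property. If $X$ is any set of $\mt\ge\mt_1$ points and
\[
\norm{Tw}_{H^1}\le M\norm{w}^*_p+C_1K_p(\eps,h)\,\mt^{-s/2}\norm{w}_{B^s_p}\qquad\text{for all }w\in C_c^\infty(\dom),
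\]
then $M\ge c_1K_p(\eps,h)$.
\end{enumerate}
\end{theorem}

Since $v=u-Tw$ has interior residual $w$ and no boundary residual, part (b) shows that the weight $K_\gamma$ in \eqref{eq:main} cannot be reduced when $p=\gamma$. Part (a) gives $R^*\gtrsim\eps^{-1/2}\mt^{-s/2}$, which rules out an $\eps$-uniform $H^1$ bound for any method based on point values. We prove the theorem with residuals supported in boxes aligned with the flow.

\subsection{Flow boxes}

Some point of $\bdry$ has $\bb\cdot\bn>0$. Otherwise $(1-t)\bb-t\bn$ would not vanish on $\bdry$ for $0\le t\le1$. Then $\bb$ would have winding number one along $\bdry$, and hence a zero in $\dom$.

Fix a short arc $\Gamma_+=\chi([y_0,y_0+y_1])$ on which $\bb\cdot\bn\ge\beta>0$. Let $F(t,y)$ be the point reached from $\chi(y_0+y_1y)$ by following $-\bb$ for time $t_0t$. If $t_0$ and $y_1$ are small, $F$ is a $C^1$ diffeomorphism of $[0,1]^2$ onto a subset of $\bar\dom$, and $F(t,y)\in\bdry$ only for $t=0$. We also require $t_0\norm{\dv\bb-c}_\infty\le1$. In these coordinates $\bb\cdot\nabla=-t_0^{-1}\partial_t$. Lengths, areas and gradients are comparable with the Euclidean ones.

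For $0<\delta\le1$ put
\[
\ell=\begin{cases}\delta,&\delta\le\eps,\\ \delta^2/\eps,&\eps\le\delta\le\sqrt\eps,\\ 1,&\delta\ge\sqrt\eps,\end{cases}\qquad V=\ell\delta,
\]
so that $\delta\le\ell\le1$. A \emph{$\delta$-box} is a set $G=F(I_1\times I_2)$, where $I_1\subset(\frac14,\frac34)$ and $I_2\subset(0,1)$ are open intervals of lengths $\ell/2$ and $\delta$. Its \emph{core} is obtained by replacing both intervals by their middle halves.

\begin{lemma}\label{lem:box}
Let $0\le w\le1$ be supported in the core of a $\delta$-box $G$, with $\int w\gtrsim V$. Then
\[
\norm{Tw}_{H^1}\gtrsim\begin{cases}\eps^{-1}\delta^2\bigl(1+\log(\eps/\delta)\bigr)^{1/2},&\delta\le\eps,\\ \ell\,(\delta/\eps)^{1/2},&\delta\ge\eps.\end{cases}
\]
\end{lemma}

\begin{proof}
Put $e=Tw$ and $N=\norm{e}_{H^1}$. For Lipschitz $\psi$ vanishing on $\bdry$,
\begin{equation}\label{eq:test}
\int w\psi=a(e,\psi)=\eps\int\nabla e\cdot\nabla\psi-\int e\,\bigl(\bb\cdot\nabla\psi+(\dv\bb-c)\psi\bigr).
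\end{equation}

\noindent\textbf{Case $\delta\le\eps$.} We use Moser's test function \cite{moser}. Fix $\zeta_0\in C_c^\infty(\dom)$ equal to $1$ on $F([\frac14,\frac34]\times[0,1])$. Let $C_F$ be a constant such that $\operatorname{diam}G\le C_F\delta$, let $x_0\in G$, and set
\[
\psi(x)=\zeta_0(x)\log_+\frac{3C_F\eps}{\max\{|x-x_0|,C_F\delta\}}.
\]
With $\lambda=1+\log(\eps/\delta)$, we have $\psi\ge\lambda$ on $G$, $\norm{\psi}_2\lesssim\eps$ and $\norm{\nabla\psi}_2\lesssim\lambda^{1/2}$. Hence
\[
\lambda\delta^2\lesssim a(e,\psi)\lesssim N\bigl(\eps\norm{\nabla\psi}_2+\norm{\psi}_2\bigr)\lesssim\eps\lambda^{1/2}N .
\]

\noindent\textbf{Case $\eps\le\delta\le\sqrt\eps$.} Let $\psi$ be a cut-off supported in $G$ and equal to $1$ on the core, with $|\partial_t\psi|\lesssim1/\ell$ and $|\partial_y\psi|\lesssim1/\delta$. Then $\norm{\nabla\psi}_2^2\lesssim\ell/\delta=\delta/\eps$. With $Y=\int_G|e|$, \eqref{eq:test} gives
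\[
V\lesssim(\eps\delta)^{1/2}N+Y/\ell .
\]
Since $\int|we|\le Y$, H\"older's inequality and \eqref{eq:flux} give $Y\lesssim V^{5/6}\norm{e}_6\lesssim V^{5/6}Y^{1/3}N^{1/3}$. Thus $Y\lesssim V^{5/4}N^{1/2}$. It follows that $N\gtrsim V(\eps\delta)^{-1/2}$ or $N\gtrsim\ell^2V^{-1/2}$. Both quantities equal $\ell(\delta/\eps)^{1/2}$.

\smallskip\noindent\textbf{Case $\delta\ge\sqrt\eps$.} Testing the equation with $\min\{e,0\}$ shows that $e\ge0$. Let $\zeta\ge0$ be a cut-off supported in $I_2$ and equal to $1$ on its middle half, with $\zeta\le1$ and $|\zeta'|\lesssim1/\delta$. Set
\[
\psi=\min\{t/\eps,1\}\,(1-t)\,\zeta(y),
\]
extended by zero. Then $\psi\ge1/16$ on the core, and $\norm{\nabla\psi}_2^2\lesssim\delta/\eps+1/\delta\lesssim\delta/\eps$. For $t>\eps$, the bracket in \eqref{eq:test} equals $\zeta\,[t_0^{-1}+(\dv\bb-c)(1-t)]\ge0$, so this region makes a nonpositive contribution. On $\Sigma=F((0,\eps)\times I_2)$ the bracket is $O(1/\eps)$. As $e=0$ at $t=0$, Poincar\'e's inequality gives $\norm{e}_{L^2(\Sigma)}\lesssim\eps N$. Therefore
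\[
\delta\lesssim(\eps\delta)^{1/2}N+\eps^{-1}|\Sigma|^{1/2}\eps N\lesssim(\eps\delta)^{1/2}N .\qedhere
\]
\end{proof}

\subsection{Extremal residuals}

\begin{proposition}\label{prop:fool}
Let $X$ be any set of $\mt$ points, and let $h=\mt^{-1/2}\le h_1\le1$. There is $w\in C_c^\infty(\dom)$ with
\[
\norm{w}^*_p\le4,\qquad\norm{w}_{B^s_p}\lesssim h_1^{-s},\qquad\norm{Tw}_{H^1}\gtrsim K_p(\eps,h_1).
\]
If $h_1=h$, then $w$ can be chosen to vanish on $X$.
\end{proposition}

\begin{proof}
According to the line of \eqref{eq:K} that defines $K_p(\eps,h_1)$, choose
\[
\delta=h_1,\qquad\delta=\sqrt\eps,\qquad\delta=h_1,\qquad\delta=\max\{h_1,\eps\exp(1-p')\},
\]
respectively. In each case $\delta\ge h_1$, and the lower bound of Lemma~\ref{lem:box} is $\gtrsim V^{1/p}K_p(\eps,h_1)$. In the first three cases this is the identity $\ell^{1-1/p}\delta^{1/2-1/p}\eps^{-1/2}=K_p(\eps,h_1)$. In the fourth, $1+\log(\eps/\delta)=\min\{p',1+\log(\eps/h_1)\}$ and $\delta^{2/p'}\gtrsim\eps^{2/p'}$.

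There are $\lfloor1/\ell\rfloor\lfloor1/\delta\rfloor\ge1/(4V)$ disjoint $\delta$-boxes. One of them contains at most $4V\mt$ points of $X$. In the coordinates $(t,y)$, its core contains $\lfloor4\ell/h_1\rfloor\lfloor8\delta/h_1\rfloor\ge8V/h_1^2$ disjoint open squares of side $h_1/16$. If $h_1=h$, discard the squares whose image meets $X$. In either case at least $4V/h_1^2$ squares remain.

The image of each remaining square contains a disc of radius $c_2h_1$, with $c_2\asymp1$. Place in each disc a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, and let $w_0$ be the sum. Then
\[
\int w_0\gtrsim V,\qquad\norm{w_0}^*_p\le(4V)^{1/p},\qquad\omega_r(w_0,t)_p\lesssim V^{1/p}\min\{1,(t/h_1)^r\}.
\]
Also $\norm{w_0}_p\lesssim V^{1/p}$. By Lemma~\ref{lem:box}, $w=V^{-1/p}w_0$ has all the stated properties.
\end{proof}

The next lemma shows that the boundary weights in Lemma~\ref{lem:lift} are also correct.

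\begin{lemma}\label{lem:out}
If $\eta\in H^{1/2}(\bdry)$ is supported in $\Gamma_+$, then $\norm{H\eta}_{H^1}\asymp N_\eps(\eta)$.
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{lem:lift}. Put $e=H\eta$, $N=\norm{e}_{H^1}$ and $Y=\eps^{-1/2}\norm{\eta}_0$. The trace theorem gives $|\eta|_{1/2}\lesssim N$. Since $e-\eta^\sharp\in H^1_0(\dom)$, integration by parts and \eqref{eq:lift} give
\[
\frac\beta2\eps Y^2\le\frac12\int_{\bdry}(\bb\cdot\bn)\eta^2\le a(e,e)=a(e,\eta^\sharp)\lesssim\eps N\,N_\eps(\eta)\lesssim\eps N(N+Y).
\]
Hence $Y\lesssim N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

For the upper bound in (a), take $X$ covering and $Z$ equispaced. Let $\mathcal A$ return the solution $v$ for any data in the unit balls that match the samples. Then $L^*_{\gamma,\eps}(v)=0$, and Theorem~\ref{thm:main} applies.

For the lower bound, let $X$ and $Z$ be arbitrary. No algorithm can distinguish two opposite pairs of data that vanish at all sample points. Proposition~\ref{prop:fool} with $h_1=h$, applied to $f=\pm w/\norm{w}_{B^s_p}$ and $g=0$, therefore gives $R^*\gtrsim K_p(\eps,h)h^s$.

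Next split $\Gamma_+$ into $2m$ arcs of equal length. At least $m$ of them have no point of $Z$ in their interior. Let $\eta$ be the sum of copies of a fixed smooth bump, rescaled in arc length, on $m$ such arcs. Then $\norm{\eta}_0\asymp1$ and $\norm{\eta}_{\Bb}\lesssim m^\tau$. Each arc contributes a fixed positive amount to the Gagliardo integral of $\eta\circ\chi$, so $|\eta|_{1/2}^2\gtrsim m$. Lemma~\ref{lem:out}, applied to $g=\pm\eta/\norm{\eta}_{\Bb}$ with $f=0$, gives $R^*\gtrsim(m+\eps^{-1})^{1/2}m^{-\tau}$. This proves (a).

For (b), apply Proposition~\ref{prop:fool} with $h_1=\Lambda h$, where $1\le\Lambda\le\mt^{1/2}$. By \eqref{eq:Kmono} and the assumed inequality,
\[
\Lambda^{-1}K_p(\eps,h)\le K_p(\eps,\Lambda h)\lesssim M+C_1\Lambda^{-s}K_p(\eps,h).
\]
Since $s>1$, the last term is absorbed by the left side when $\Lambda$ is a large constant depending on $C_1$. Taking $\mt_1=\Lambda^2$ completes the proof.\qed

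\section{Concluding Remarks}\label{sec:concl}

A curved boundary does not limit the order of the consistent CutPINN, and the loss needs no cut-cell quadrature. For convection fields without zeros, the cost of small diffusion is exactly the factor $K_p(\eps,\mt^{-1/2})$. By Theorems~\ref{thm:main} and~\ref{thm:opt}, a trial function on covering points attains the minimax error, up to a constant, as soon as its residuals are bounded in the model norms and $L^*_{\gamma,\eps}(v)^{1/2}\lesssim R^*$. Like the bounds of \cite{bdps,singhCD}, ours does not say whether a given optimiser finds such a function.

\subsection*{Future work}
For convection fields with zeros we have proved only upper bounds. The sharp constant should then depend on the type of the stagnation points. It also remains to decide when the logarithm in Theorem~\ref{thm:random}(a) is necessary outside the range of part (b).

\end{document}
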